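\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}

\title{Beyond exact encoding: An additive approximation scheme for shortest-path objectives over connected undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization with shortest-path kernels asks for the best graph on $n$ nodes under an objective determined by pairwise distances. This problem is currently addressed by heuristics, or by integer programs with no polynomial bound on the solving time. This paper gives an additive polynomial-time approximation scheme over all connected undirected graphs with a fixed set of node labels. For fixed $\eps>0$ and any normalized shortest-path kernel, we compute in polynomial time a list of graphs that comes within $\eps$ of every connected $n$-node graph in feature space. Scanning the list optimizes any Lipschitz function of the features up to $\eps$ times its Lipschitz constant. For the usual Dirac kernel and large $n$, the list is an explicit family. We also show that approximation is necessary: minimizing a linear function of the distance counts is strongly NP-hard, and every linear program that is exact for all such functions has $2^{\Omega(n^{1/5})}$ inequalities. The scheme is theoretical: its constants are very large, and it does not preserve side constraints such as degree bounds.
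\end{abstract}

\section{Introduction}\label{sec:intro}

In many design problems the graph itself is the decision, and the objective depends on it through its shortest distances. In graph Bayesian optimization (BO) with shortest-path kernels \cite{BK}, the objective is an acquisition function. In chemical graph theory, it is an index $\sum_{u<v}f(d_{u,v})$. Acquisition functions are usually optimized by sampling or evolutionary search \cite{Ru}. Zhang and Misener \cite{ZM}, building on \cite{BoGrape}, instead encode the graph space and all of its shortest paths as an integer program, which makes global optimization possible. Their work leaves two basic questions: (i) whether the resulting problems can be solved or approximated in polynomial time, and (ii) whether better constraints could give a compact encoding with a tight relaxation. Symmetry breaking does not settle either question, since it divides a space of $2^{\Theta(n^2)}$ graphs by at most $n!$.

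This paper answers both questions for connected undirected graphs. Let $\Lambda$ be a finite set of node labels, e.g., atom types. Let $\mathcal G_n$ be the set of connected undirected graphs on $n$ nodes in which each node $u$ has a label $l_u\in\Lambda$. Write $[n]=\{0,\dots,n-1\}$, and let $d_{u,v}(G)$ be the shortest distance in $G$. Given a map $\psi$ from $\Lambda\times\Lambda\times[n]$ to the unit ball of a Euclidean space of any dimension, define the features of $G$ as:
\begin{equation}\label{eq:features}
\Phi(G)=\frac1{n^2}\sum_{u,v}\psi\big(l_u,l_v,d_{u,v}(G)\big)
\end{equation}
After normalization, every shortest-path kernel equals $\langle\Phi(G),\Phi(G')\rangle$ for some $\psi$, whichever positive semidefinite kernels compare the labels and the lengths. The \emph{Dirac kernel} used in \cite{BoGrape} is the case where the vectors $\psi(l,l',s)$ are orthonormal. Distance-based indices are the one-dimensional case. We call $\mathcal L\subset\mathcal G_n$ an \emph{$\eps$-net} if each $G\in\mathcal G_n$ has some $G'\in\mathcal L$ with $\|\Phi(G)-\Phi(G')\|\le\eps$.

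Our main result is that, for fixed $\eps$ and $\Lambda$, an $\eps$-net can be computed in polynomial time. No smoothness or monotonicity of $\psi$ is assumed. Table~\ref{tab:summary} lists this result together with the lower bounds for exact optimization.

For subgraph densities, such a net is obtained by sampling a few nodes and duplicating them. Distances behave differently. Keeping two samples at distance $n/3$ consumes a third of the nodes. Those nodes take part in a constant fraction of all pairs, and changing one of their distances by one can change its term in Eq.~\eqref{eq:features} completely. We show that the nodes split into a part that can be sampled and a part that forms a chain of bounded width. All distances on the chain can be preserved exactly with few additional nodes, and the possible chains can be searched by dynamic programming.

\textbf{Paper structure:} Section~\ref{sec:general} presents the general approximation scheme. Section~\ref{sec:dirac} gives a smaller, explicit net for the Dirac kernel. Section~\ref{sec:exact} proves the lower bounds and discusses related work. Section~\ref{sec:conclusion} concludes.

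\begin{table}[t]
\centering
\caption{Results for connected undirected graphs with $n$ nodes.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
Task & Assumptions & Result & Reference\\
\midrule
$\eps$-net, any $\psi$ & $\eps,\Lambda$ fixed & polynomial time & Theorem~\ref{thm:main}\\
$\eps$-net, Dirac kernel & $n\ge n_0(\eps)$ & $(n|\Lambda|)^{O(\eps^{-8})}$ explicit graphs & Theorem~\ref{thm:dirac}\\
minimize an index exactly & no labels & strongly NP-hard & Theorem~\ref{thm:hard}\\
linear program for all indices & no labels & $2^{\Omega(n^{1/5})}$ inequalities & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\end{table}

\section{General Approximation Scheme}\label{sec:general}

The input is a table of the rational vectors $\psi(l,l',s)$, so its size is at least $n$. Irrational vectors may be rounded first, since changing each vector by at most $\delta$ changes $\Phi$ by at most $\delta$. Throughout, $0<\eps\le1$.

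\begin{theorem}\label{thm:main}
Fix $\eps$ and $\Lambda$. Given $n$ and $\psi$, Algorithm~\ref{alg:net} computes an $\eps$-net of $\mathcal G_n$ in deterministic polynomial time.
\end{theorem}

\begin{algorithm}[t]
\caption{Approximating the graph space}\label{alg:net}
\begin{algorithmic}
\State \textbf{Input:} $n$ and $\psi$. The constants $\eta,t,C$ depend only on $\eps$ (Section~\ref{subsec:skeleton}).
\State \textbf{if} $n<\max(t,C/\eta)$ \textbf{then} output $\mathcal G_n$ and stop
\State color the distances $0,\dots,n-1$ according to $\psi$ \Comment{Lemma~\ref{lem:color}}
\State find one skeleton for each attainable signature \Comment{Lemma~\ref{lem:dp}}
\State expand each of these skeletons to a graph with $n$ nodes \Comment{Lemma~\ref{lem:expand}}
\State \textbf{Output:} the list $\mathcal L$ of expanded graphs
\end{algorithmic}
\end{algorithm}

The net does not depend on any observations, so one net serves all iterations of BO with a given $\psi$.

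\begin{corollary}\label{cor:opt}
Fix $\eps$ and $\Lambda$.
\begin{enumerate}
\item[(a)] Given rational $f(1),\dots,f(n-1)\in[-1,1]$, one can find in polynomial time a connected $n$-node graph whose index $\sum_{u<v}f(d_{u,v})$ is within $\eps n^2$ of the minimum.
\item[(b)] Consider a zero-mean Gaussian process with kernel $\langle\Phi(G),\Phi(G')\rangle$ or $\exp\langle\Phi(G),\Phi(G')\rangle$. Let $\mu,\sigma$ be its posterior mean and standard deviation, and let $B$ be the reproducing kernel Hilbert space norm of $\mu$. Then the minimum of the acquisition function $\mu-\sqrt\beta\,\sigma$ over $\mathcal L$ is within $3(B+\sqrt\beta)\eps$ of its minimum over $\mathcal G_n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\psi(l,l',s)=f(s)$ with $f(0)=0$, and scan $\mathcal L$. For (b), work in the feature space of the kernel. There $\mu$ is linear with norm $B$, and $\sigma^2$ is a quadratic form whose operator lies between $0$ and the identity. So $\mu-\sqrt\beta\,\sigma$ is $(B+\sqrt\beta)$-Lipschitz. For the exponential kernel and $\|x\|,\|y\|\le1$, the squared feature distance is $\sum_j\|x^{\otimes j}-y^{\otimes j}\|^2/j!\le\|x-y\|^2\sum_jj^2/j!\le 9\|x-y\|^2$.
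\end{proof}

The proof of Theorem~\ref{thm:main} has three steps. Every graph is close to a \emph{skeleton} (Section~\ref{subsec:skeleton}). A short \emph{signature} nearly determines the features of a skeleton (Section~\ref{subsec:signature}). The attainable signatures can be enumerated (Section~\ref{subsec:dp}). We first collect four tools.

\subsection{Layers, Samples and Shortest Paths}\label{subsec:tools}

Consider a connected graph with at most $n$ nodes and a root. Its \emph{layers} are the sets of nodes at equal distance from the root. For $\lambda\ge1$, a \emph{$\lambda$-block} is a maximal run of consecutive layers that each have more than $\lambda$ nodes. The height of a block is its number of layers, and $h_\lambda$ denotes the total height of all $\lambda$-blocks.

A node set is \emph{$K$-thin} if every ball of radius $\rho\ge1$ contains at most $K\rho$ of its nodes. This notion does not depend on the root. A shortest path has at most $2\rho+1$ nodes in such a ball, so it is $3$-thin.

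\begin{lemma}\label{lem:layers}
For any root and any integer $J\ge1$:
\begin{enumerate}
\item[(a)] a $K$-thin set has at most $K\lambda h$ nodes in a $\lambda$-block of height $h$;
\item[(b)] among any $J$ distinct numbers from $1,2,4,\dots$, some $\lambda$ satisfies $\lambda h_\lambda\le 2n/J$;
\item[(c)] a $K$-thin set has at most $2Kn/J$ nodes in layers with more than $2^J$ nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
The root lies in no block, so each block is preceded by a layer with at most $\lambda$ nodes. The balls of radius $h$ around these nodes cover the block, which gives (a). A layer with $w$ nodes contributes to $\sum_\lambda\lambda h_\lambda$ a sum of distinct powers of two below $w$, which is at most $2w$. Hence $\sum_\lambda\lambda h_\lambda\le2n$, which gives (b). For (c), apply (b) to $1,2,\dots,2^{J-1}$ and sum (a) over all $\lambda$-blocks.
\end{proof}

A graph has \emph{complexity at most $C$} if it is obtained by subdividing the edges of a multigraph with at most $C$ nodes and at most $C$ edges. The nodes of the multigraph are called \emph{original}. The next lemma is known \cite{CE,KNZ}, and we include its short proof.

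\begin{lemma}\label{lem:paths}
Let $X$ be a set of at most $q$ nodes of a graph, and take any collection of connected pairs from $X$. One can choose a shortest path for each pair so that the union of $X$ and these paths has complexity at most $q^4$, with all nodes of $X$ original.
\end{lemma}
\begin{proof}
Assume $q\ge2$. Perturb the edge lengths slightly to make shortest paths unique. Then any two chosen paths are disjoint or intersect in a subpath. Declare a node original if it lies in $X$ or has degree at least $3$ in the union. A node of degree at least $3$ on a chosen path is an end of the intersection of that path with another one. So each of the at most $\binom q2$ paths contains at most $q+2\binom q2=q^2$ original nodes. Cutting the paths at these nodes gives the required multigraph.
\end{proof}

For a connected graph $H$ with at most $n$ nodes and weights $p\ge0$ with $\sum_up_u\le1$, define $\Phi(H,p)=\sum_{u,v}p_up_v\,\psi(l_u,l_v,d_{u,v}(H))$. Since $\|\psi\|\le1$, we have:
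\begin{equation}\label{eq:lip}
\|\Phi(H,p)-\Phi(H,p')\|\le2\|p-p'\|_1
\end{equation}
Let $t\le n$ be a positive integer and $g=\lceil n/t\rceil\le2n/t$. Two disjoint node sets $(N,Y)$ are \emph{balanced} if $n-g<|N|+g|Y|\le n$, which implies $|Y|\le t$. The weights $p^{N,Y}$ equal $1/n$ on $N$, $g/n$ on $Y$, and $0$ elsewhere. Intuitively, a node of $N$ represents itself and a node of $Y$ represents $g$ nodes.

\begin{lemma}\label{lem:sample}
For any $G\in\mathcal G_n$ and any node set $N$, there is a set $Y$ such that $(N,Y)$ is balanced and $\|\Phi(G)-\Phi(G,p^{N,Y})\|\le16/\sqrt t$.
\end{lemma}
\begin{proof}
Split the nodes outside $N$ into groups of size $g$ and a remainder of fewer than $g$ nodes. Form $Y$ by choosing one node from each group, uniformly and independently. Put $p=p^{N,Y}$ and $\bar p=\mathbb Ep$.

Since $\bar p=1/n$ outside the remainder, Eq.~\eqref{eq:lip} gives $\|\Phi(G)-\Phi(G,\bar p)\|\le2g/n$. We have $\mathbb E[p_up_v]=\bar p_u\bar p_v$ unless $u,v$ lie in the same group, and such pairs have total weight at most $g/n$ under both $p$ and $\bar p$. Hence $\|\Phi(G)-\mathbb E\Phi(G,p)\|\le4g/n\le8/t$.

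Changing one chosen node changes $\Phi(G,p)$ by at most $4g/n\le 8/t$. Revealing the choices one by one therefore gives a martingale with at most $t$ orthogonal increments of norm at most $8/t$. So $\mathbb E\|\Phi(G,p)-\mathbb E\Phi(G,p)\|^2\le64/t$, and some choice has total error at most $8/\sqrt t+8/t$.
\end{proof}

Conversely, weights can be turned into nodes. To \emph{expand} $H$, replace each node $u$ by a clique of $c_u\ge1$ nodes with label $l_u$, and completely join the cliques of adjacent nodes. Distances between different cliques are those of $H$.

\begin{lemma}\label{lem:expand}
Let $H$ be connected with at most $n$ nodes, let $(N,Y)$ be balanced, and assume $|V(H)\setminus N|\le\eta n$. Expanding only the nodes of $Y$ and one prescribed node yields, in polynomial time, a graph $G'\in\mathcal G_n$ with $\|\Phi(G')-\Phi(H,p^{N,Y})\|\le4\eta+12/t$.
\end{lemma}
\begin{proof}
Start with $c_u=1$ for all $u$. Increase the values $c_y$ for $y\in Y$, each up to $g$, until there are $n$ nodes. If all of them reach $g$, fewer than $g$ nodes are missing, and we add these at the prescribed node. Otherwise,
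\[
\sum_{y\in Y}(g-c_y)=g|Y|-n+|V(H)\setminus Y|\le|V(H)|-|N|\le\eta n
\]
In both cases $\|p^{N,Y}-c/n\|_1\le2\eta+g/n$ and $\max_uc_u\le2g$. Pairs inside a clique have total weight at most $2g/n$, so $\|\Phi(G')-\Phi(H,c/n)\|\le4g/n$. By Eq.~\eqref{eq:lip}, the total error is at most $4\eta+6g/n$.
\end{proof}

\subsection{Skeletons}\label{subsec:skeleton}

For the rest of Section~\ref{sec:general}, set $\eta=1/\lceil41/\eps\rceil$ and $t=\eta^{-2}$, and define:
\[
W_0=1,\qquad J_i=12(2W_i+t)^2/\eta,\qquad W_{i+1}=2^{J_i}W_i,\qquad C=(2W_{2/\eta}+t)^4
\]
Assume $n\ge\max(t,C/\eta)$. A \emph{skeleton} consists of a connected graph $H$ with node labels, subgraphs $H_1,\dots,H_m$ called \emph{pieces}, pairwise disjoint nonempty node sets $S_1,\dots,S_m$ called \emph{interfaces}, and a node set $Y$. Put $S_{m+1}=\emptyset$ and $N=\bigcup_iS_i$, and call the nodes of $N\cup Y$ \emph{terminals}. We require three conditions.

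\textbf{Condition $(\mathcal C_1)$:} The pieces form a chain, i.e., $H=\bigcup_iH_i$, the piece $H_i$ contains $S_i\cup S_{i+1}$, consecutive pieces satisfy $V(H_i)\cap V(H_{i+1})=S_{i+1}$, and nonconsecutive pieces are disjoint.

\textbf{Condition $(\mathcal C_2)$:} Each piece has complexity at most $C$, and its terminals are original. In particular, $|S_i|\le C$. All nonterminals carry one fixed label.

\textbf{Condition $(\mathcal C_3)$:} $H$ has at most $n$ nodes, $(N,Y)$ is balanced, and $|V(H)\setminus N|\le\eta n$.

The \emph{value} of the skeleton is $\Phi(H,p^{N,Y})$.

\begin{theorem}\label{thm:skeleton}
For every $G\in\mathcal G_n$, some skeleton has value within $16\eta$ of $\Phi(G)$.
\end{theorem}
\begin{proof}
Choose any root of $G$. The $2/\eta$ intervals $(W_j,W_{j+1}]$ with $j<2/\eta$ are disjoint. So for some $j$, the layers whose sizes lie in $(W_j,W_{j+1}]$ contain at most $\eta n/2$ nodes. Put $W=W_j$ and $q=2W+t$.

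Let $S_1,\dots,S_m$ be the layers with at most $W$ nodes, in order, so that $S_1$ consists of the root. Let $N$ be their union, and obtain $Y$ from Lemma~\ref{lem:sample}. Let $G_i$ be the subgraph induced by all layers from $S_i$ to $S_{i+1}$, where $G_m$ runs to the last layer. Each $G_i$ has at most $q$ terminals. Apply Lemma~\ref{lem:paths} in $G_i$ to its terminals, using those pairs whose distance in $G_i$ equals their distance in $G$. Call the result $H_i$, and put $H=\bigcup_iH_i$.

Cut a shortest path of $G$ between two terminals at every terminal it visits. Each part lies in a single $G_i$ and can be replaced by an equally long path in $H_i$. Therefore $H$ is connected and preserves all distances between terminals. This gives $\Phi(H,p^{N,Y})=\Phi(G,p^{N,Y})$, which is within $16\eta$ of $\Phi(G)$. Relabeling the nonterminals does not change this value, so Conditions $(\mathcal C_1)$ and $(\mathcal C_2)$ hold.

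It remains to bound $|V(H)\setminus N|$. By Lemma~\ref{lem:layers}(b), some $\lambda\in\{W,2W,\dots,2^{J_j-1}W\}$ satisfies $\lambda h_\lambda\le2n/J_j$. Each $\lambda$-block meets only one $G_i$. The piece $H_i$ is covered by at most $q^2$ shortest paths of $G$, counting each terminal as a path. By Lemma~\ref{lem:layers}(a), the number of nodes of $H$ in $\lambda$-blocks is at most:
\[
3q^2\lambda h_\lambda\le6q^2n/J_j=\eta n/2
\]
Every other node of $V(H)\setminus N$ lies in a layer with size in $(W,\lambda]\subset(W_j,W_{j+1}]$. There are at most $\eta n/2$ such nodes, so Condition $(\mathcal C_3)$ holds.
\end{proof}

\subsection{Signatures}\label{subsec:signature}

There are still exponentially many skeletons. To compare them, we first group the distances into a bounded number of colors. The next lemma is a variant of the weak regularity lemma of Frieze and Kannan \cite{FK}.

\begin{lemma}\label{lem:color}
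Fix a rational $\gamma>0$. Given the rational Gram matrix of vectors $R_0,\dots,R_{n-1}$ with norms at most $1$, one can compute in polynomial time a coloring $\chi$ of $[n]$ with at most $(1+4/\gamma)^{16/\gamma^4}$ colors and the following property. If $\nu\in\mathbb R^n$ sums to zero on each color and $\|\nu\|_\infty\le1/n$, then $\|\sum_i\nu_iR_i\|\le\gamma$.
\end{lemma}
\begin{proof}
Maintain a subspace $U$, initially $\{0\}$, and write $R_i=R_i^U+R_i^\perp$ for the orthogonal decomposition. While some $j$ satisfies $\sum_i\langle R_i^\perp,R_j^\perp\rangle^2>(\gamma/2)^4n$, add $R_j$ to $U$. Each step reduces $\sum_i\|R_i^\perp\|^2\le n$ by more than $(\gamma/2)^4n$, so finally $\dim U\le16/\gamma^4$. Then the Cauchy--Schwarz inequality gives:
\[
\Big\|\sum_i\nu_iR_i^\perp\Big\|^2\le\|\nu\|_2^2\Big(\sum_{i,j}\langle R_i^\perp,R_j^\perp\rangle^2\Big)^{1/2}\le(\gamma/2)^2
\]
Among the points $R_i^U$, greedily choose a maximal set of centers with pairwise distances above $\gamma/2$. By volume, there are at most $(1+4/\gamma)^{\dim U}$ centers. Color $i$ by a center within $\gamma/2$ of $R_i^U$. The centers cancel in $\sum_i\nu_iR_i^U$, so this sum also has norm at most $\gamma/2$. All comparisons use rational arithmetic on the Gram matrix.
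\end{proof}

Put $\tau=\lceil\eta n/C\rceil$. The \emph{hubs} of a skeleton are the nodes of $Y$ and of $S_1,S_{1+\tau},S_{1+2\tau},\dots$. Since $m\le n$, there are at most $k=t+C^2/\eta$ hubs. Number them $z_1,z_2,\dots$ in any order, and write $x_a(u)=d_{z_a,u}(H)$. Define the constants:
\[
Q=|\Lambda|\,(2k^4/\eta+1)^{k^2},\qquad M=2^{12kC/\eta},\qquad\gamma=\frac{\eta}{4|\Lambda|Q^2M^2}
\]
Extend $\psi$ by zero to distances $s\ge n$. Let $R_i$ be $1/(2|\Lambda|)$ times the concatenation of all vectors $\psi(l,l',i)$ and $n^{-1/2}\psi(l,l',i+j)$, for $l,l'\in\Lambda$ and $j\in[n]$. Then $\|R_i\|\le1$, and we let $\chi$ be the coloring from Lemma~\ref{lem:color}. If $\nu$ sums to zero on each color and $\|\nu\|_\infty,\|\alpha\|_\infty\le M/n$, then for all $l,l'$:
\begin{equation}\label{eq:regular}
\Big\|\sum_i\nu_i\psi(l,l',i)\Big\|\le\frac{\eta}{2Q^2},\qquad
\Big\|\sum_{i,j}\nu_i\alpha_j\psi(l,l',i+j)\Big\|\le\frac{\eta}{2Q^2}
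\end{equation}
Indeed, $\|\sum_i\nu_iR_i\|\le M\gamma$. So the first norm is at most $2|\Lambda|M\gamma$, and the Cauchy--Schwarz inequality in $j$ bounds the second by $2|\Lambda|M^2\gamma$.

\begin{definition}[Signature]
Let $\Theta\subset\{-n,\dots,n\}$ with $|\Theta|\le k^4/\eta$. A \emph{gap} is a maximal interval of $\mathbb Z\setminus\Theta$, and a \emph{cell} is a gap or a single element of $\Theta$. The \emph{class} of $u\in N$ consists of $l_u$ and the cells containing $x_a(u)-x_b(u)$, for all ordered pairs $(a,b)$. The \emph{type} of $u$ consists of its class and the colors $\chi(x_a(u))$, for all $a$.

The \emph{signature} records $\Theta$, the number of hubs, which hubs lie in $Y$, the labels and mutual distances of those hubs, and the number of nodes of $N$ of each type. It is \emph{fine} if, for each $(a,b)$, each gap contains $x_a(u)-x_b(u)$ for at most $\eta n/k^2$ nodes $u\in N$.
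\end{definition}

For a given $\Theta$, there are at most $Q$ classes and a bounded number of types. So there are polynomially many signatures. Fineness can be read from the type counts. Every skeleton has a fine signature: for each $(a,b)$, sort the values $x_a(u)-x_b(u)$ and put every $\lceil\eta n/k^2\rceil$-th value into $\Theta$.

\begin{lemma}\label{lem:signature}
The values of two skeletons with the same fine signature differ by at most $20\eta$.
\end{lemma}
\begin{proof}
By Condition $(\mathcal C_1)$, a path from $S_i$ to $S_j$ meets every interface between them. So a ball of radius $\rho$ meets at most $2\rho+1$ interfaces, and $N$ is $3C$-thin in $H$. We modify the sums that define the two values in three steps.

\textbf{Step I:} Replace each $d_{u,v}(H)$ by $\min_a(x_a(u)+x_a(v))$. This changes nothing if $u$ or $v$ lies in $Y$. It also changes nothing if $u\in S_i$ and $v\in S_j$ with $|i-j|\ge\tau$, since every path between them meets a hub. At most $nC(2\tau-1)\le3\eta n^2$ ordered pairs from $N$ remain, so each value changes by at most $6\eta$.

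\textbf{Step II:} Match the sets $N$ of the two skeletons by a bijection that preserves types. Call a node \emph{crowded} if, with some hub as the root, it lies in a layer with more than $M$ nodes. By Lemma~\ref{lem:layers}(c) with $J=12kC/\eta$, each set $N$ has at most $k\cdot6Cn/J=\eta n/2$ crowded nodes. Give weight zero to both nodes of each matched pair that contains a crowded node. By Eq.~\eqref{eq:lip}, each value changes by at most $2\eta$. The remaining nodes still have equal type counts.

\textbf{Step III:} Observe that:
\[
x_a(u)+x_a(v)\le x_b(u)+x_b(v)\iff x_a(u)-x_b(u)\le x_b(v)-x_a(v)
\]
The classes of $u$ and $v$ decide this comparison unless the two sides on the right lie in the same gap. Call a pair of classes \emph{ambiguous} if this happens for some $(a,b)$. By fineness, at most $\eta n^2$ ordered pairs from $N$ have ambiguous classes. Delete their terms, which changes each value by at most $\eta$.

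Now compare the modified sums. For a class $\kappa$, let $n\alpha_{\kappa,a}(i)$ be the number of remaining nodes of class $\kappa$ with $x_a=i$ in the first skeleton. Define $\alpha'_{\kappa,a}$ likewise for the second. By Step II, both vectors have entries in $[0,M/n]$, and $\alpha_{\kappa,a}-\alpha'_{\kappa,a}$ sums to zero on each color.

An unambiguous pair of classes $(\kappa,\omega)$, with labels $l,l'$, determines an index $a$ that attains the minimum of Step I in both skeletons. Its contribution to the first sum is:
\[
\sum_{i,j}\alpha_{\kappa,a}(i)\,\alpha_{\omega,a}(j)\,\psi(l,l',i+j)
\]
Replace the two factors by their primed versions, one at a time. By Eq.~\eqref{eq:regular}, the contribution changes by at most $\eta/Q^2$. So the terms from $N\times N$ differ by at most $\eta$ in total.

A hub $z_a\in Y$ and a class $\kappa$ with label $l$ contribute $(g/n)\sum_i\alpha_{\kappa,a}(i)\psi(l_{z_a},l,i)$, plus the same expression with the labels exchanged. Since $g|Y|\le n$, Eq.~\eqref{eq:regular} shows that these terms also differ by at most $\eta$ in total. The terms from $Y\times Y$ are equal. Altogether, the values differ by at most $2(6\eta+2\eta+\eta)+2\eta=20\eta$.
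\end{proof}

\subsection{Enumeration}\label{subsec:dp}

To build a skeleton piece by piece, we guess the distances to the hubs and check them locally. The check is a weighted form of the single-source encoding in \cite[Section~3]{ZM}.

\begin{lemma}\label{lem:dp}
Given $\chi$, one can compute in polynomial time all attainable signatures, together with one skeleton for each.
\end{lemma}
\begin{proof}
Try every $\Theta$ and every number of hubs from $1$ to $k$. Guess $x_a(u)\in[n]$ for each hub $z_a$ and each terminal $u$, subject to:
\begin{subequations}\label{eq:check}
\begin{align}
&x_a(z_a)=0\label{eq:c1}\\
&x_a(u)\le x_a(v)+d_{u,v}(H_i)&&\text{for all $i$ and all terminals $u,v$ of $H_i$}\label{eq:c2}\\
&x_a(u)=x_a(v)+d_{u,v}(H_i)&&\text{for some $i$ and some terminal $v\ne u$, if $u\ne z_a$}\label{eq:c3}
\end{align}
\end{subequations}
Each nonterminal lies in only one piece, so a path between terminals splits at its terminals into paths within pieces. Hence the true distances satisfy Eq.~\eqref{eq:check}. Conversely, Eqs.~\eqref{eq:c1} and \eqref{eq:c2} give $x_a(u)\le d_{z_a,u}(H)$. Following Eq.~\eqref{eq:c3} strictly decreases $x_a$, and so produces a walk of length $x_a(u)$ from $u$ to $z_a$. Thus Eq.~\eqref{eq:check} forces the true distances. It also forces $H$ to be connected, provided that each component of each piece contains a terminal. This last property holds in every skeleton.

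An \emph{annotated piece} is a graph of complexity at most $C$ with at most $n$ nodes, together with its two ordered interfaces, its nodes of $Y$, and the label, guessed distances and hub number (if any) of each terminal. There are $n^{O(1)}$ annotated pieces. Keep those that satisfy Eqs.~\eqref{eq:c1} and \eqref{eq:c2} and have a terminal in each component.

After $i$ pieces, record the following state:
\begin{itemize}
\item the number $i$ and the number of nodes used;
\item the annotated interface $S_{i+1}$, and the pairs $(u,a)$ with $u\in S_{i+1}$ for which Eq.~\eqref{eq:c3} already holds;
\item the annotations of the hubs met so far, including membership in $Y$;
\item the type counts of $S_1\cup\dots\cup S_i$.
\end{itemize}
There are $n^{O(1)}$ states, and the initial states are the annotated choices of $S_1$. A transition attaches an annotated piece along a nonempty $S_{i+1}$. It checks Eq.~\eqref{eq:c3} for $S_{i+1}$ and for the new nodes of $Y$, checks that exactly the prescribed nodes are hubs and that their numbers are distinct, and updates the state. A state is final if its interface is empty, all hub numbers have been used, and Condition $(\mathcal C_3)$ holds.

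Paths from initial to final states describe exactly the skeletons with numbered hubs, and the final state determines the signature. A search of the state graph completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n<\max(t,C/\eta)$, then $\mathcal G_n$ has constant size. Otherwise, Lemmas~\ref{lem:expand}, \ref{lem:color} and \ref{lem:dp} give the running time. Given $G\in\mathcal G_n$, take the skeleton from Theorem~\ref{thm:skeleton} and a fine signature of it. Algorithm~\ref{alg:net} finds a skeleton with this signature and expands it to some $G'\in\mathcal L$. Theorem~\ref{thm:skeleton}, Lemma~\ref{lem:signature} and Lemma~\ref{lem:expand} give:
\[
\|\Phi(G)-\Phi(G')\|\le16\eta+20\eta+(4\eta+12\eta^2)\le41\eta\le\eps\qedhere
\]
\end{proof}

\begin{remark}
The exponent of the running time is computable, but our bound on it is a tower of height $O(1/\eps)$. To allow a range of node numbers, as in \cite{ZM}, take the union of the nets over that range.
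\end{remark}

\section{Simplified Scheme for the Dirac Kernel}\label{sec:dirac}

Under the Dirac kernel, the pairs that meet a thin set are spread over many coordinates and contribute little to $\Phi$. This removes the need for chains and signatures. A \emph{$C$-template} is obtained from a connected graph of complexity at most $C$ by expanding its original nodes, where all other nodes carry one fixed label. For $n\ge C$, there are $(n|\Lambda|)^{O(C)}$ templates with $n$ nodes, up to isomorphism. They are listed by choosing the multigraph, the path lengths, the clique sizes and the labels.

\begin{theorem}\label{thm:dirac}
For every $\eps$ there are $C=O(\eps^{-8})$ and $n_0$ such that, for every $\Lambda$ and every $n\ge n_0$, the $C$-templates with $n$ nodes form an $\eps$-net for the Dirac kernel.
\end{theorem}
\begin{proof}
Put $t=\lceil(64/\eps)^2\rceil$, $q=t+1$, $J=6q^2t$ and $C=q^4+1$, and assume $n\ge t^2$. Choose a root $r$ of $G\in\mathcal G_n$. By Lemma~\ref{lem:layers}(b), some $\lambda\le2^J$ satisfies $\lambda h_\lambda\le2n/J$. Let $N$ be the union of the layers with at most $\lambda$ nodes. A ball of radius $\rho$ meets at most $2\rho+1$ layers, so $N$ is $3\lambda$-thin.

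Obtain $Y$ from Lemma~\ref{lem:sample}, and obtain $H$ by applying Lemma~\ref{lem:paths} to all pairs from $Y\cup\{r\}$. By Lemma~\ref{lem:layers}(a), we have $|V(H)|\le|N|+3q^2\lambda h_\lambda\le|N|+n/t$. If $H$ has fewer than $|N|+|Y|$ nodes, attach a pendant path at $r$ to reach this number. Give all nodes outside $Y$ the fixed label, and choose any $N'\subset V(H)\setminus Y$ with $|N'|=|N|$.

Lemma~\ref{lem:expand}, with $\eta=1/t$ and prescribed node $r$, gives a $C$-template $G'$ whose features are within $16/t$ of $\Phi(H,p^{N',Y})$. Since $16/\sqrt t+16/t\le\eps/2$, it suffices to show that:
\begin{equation}\label{eq:dirac}
\|\Phi(G,p^{N,Y})-\Phi(H,p^{N',Y})\|\le\eps/2
\end{equation}
The terms from $Y\times Y$ agree. The graph $H$ is covered by at most $q^2+1$ of its shortest paths. So $N$ in $G$ and $N'$ in $H$ are both $K$-thin, for some $K$ depending only on $\eps$. Apply Lemma~\ref{lem:layers}(c) with $J'=\lfloor\frac12\log_2n\rfloor$ in place of $J$. For every root, each layer contains at most $\delta n$ nodes of the thin set, where $\delta=\max(n^{-1/2},2K/J')$.

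In either graph, the terms outside $Y\times Y$ therefore add up to a nonnegative vector whose entries are at most $2\delta$ and sum to at most $1$. Its norm is at most $\sqrt{2\delta}$. Since $\delta\to0$ as $n\to\infty$, Eq.~\eqref{eq:dirac} holds for $n\ge n_0(\eps)$.
\end{proof}

\begin{remark}
The exponent must grow polynomially in $1/\eps$. Let $\eps\le1/6$, $q=\lfloor1/(3\eps)\rfloor$ and $s=\lceil\sqrt n\rceil$. Subdivide the edges of the complete graph $K_q$ into paths whose lengths form a set $A\subset[s,2s]$ of size $\binom q2$, and expand the $q$ original nodes evenly. Up to $o(1)$, the features are $1/q$ at distance $1$ and $2/q^2$ at each distance in $A$. Two sets that share at most half of their elements give graphs at feature distance at least $1/q-o(1)>2\eps$. A greedy choice gives $n^{\Omega(q^2)}$ such sets. So for large $n$, every $\eps$-net has $n^{\Omega(\eps^{-2})}$ elements.
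\end{remark}

\section{Exact Optimization}\label{sec:exact}

This section ignores labels. Let $D_s(G)$ be the number of unordered pairs at distance $s$, and let $D=(D_1,\dots,D_{n-1})$. Minimizing an index is linear optimization over the polytope $\mathcal P_n=\operatorname{conv}\{D(G)\mid G\in\mathcal G_n\}$.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(a)] Given $n$ and integers $f(1),\dots,f(n-1)$ with $|f(s)|\le17n^4$, it is NP-hard to minimize $\sum_sf(s)D_s(G)$ over $\mathcal G_n$. The same holds over every subclass of connected graphs that contains all trees of maximum degree $3$.
\item[(b)] Every polyhedron that has $\mathcal P_n$ as an affine image needs $2^{\Omega(n^{1/5})}$ inequalities.
\end{enumerate}
\end{theorem}

By (a), the running time in Corollary~\ref{cor:opt}(a) cannot be made polynomial in $1/\eps$ unless $\mathrm P=\mathrm{NP}$. By (b), no linear encoding of polynomial size has a continuous relaxation that is exact for all indices. This holds whichever auxiliary variables or symmetry-breaking constraints it uses, because isomorphic graphs give the same point of $\mathcal P_n$.

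\subsection{Encoding Cliques by Trees}

Let $\Gamma$ be a graph on $\{1,\dots,m\}$, let $2\le k\le m$, and put $P=8m^3$. We describe a face of $\mathcal P_n$ that encodes the $k$-cliques of $\Gamma$.

\begin{lemma}\label{lem:face}
Let $n\ge3(k+2)(kP+k+2)$. In time polynomial in $n$, one can construct a linear function $B_e$ of $D$ for each edge $e$ of $\Gamma$, and an integer affine function $F$ of $D$ whose linear coefficients are at most $17n^4$ in absolute value, such that:
\begin{enumerate}
\item[(a)] $F(G)\ge0$ for all $G\in\mathcal G_n$;
\item[(b)] if $F(G)=0$, then $(B_e(G))_e$ is the edge incidence vector of a $k$-clique of $\Gamma$;
\item[(c)] every $k$-clique arises in this way from a tree of maximum degree $3$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each prime $q$, Bose and Chowla \cite{BC} construct $q$ positive integers below $q^3$ such that the sum of any three, with repetitions allowed, determines the multiset of summands. These integers are discrete logarithms in the field of order $q^3$, so they can be computed in time polynomial in $q$. Taking $m\le q\le2m$ gives such integers $a_1<\dots<a_m\le P$. Their positive differences are distinct. Let $S=\{|a_i-a_j|:ij\in E(\Gamma)\}$.

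Choose an integer $w\in[kP,kP+k+1]$ such that $R=(n-1+w)/(k+2)$ is an integer. Then $R>3w$. Put $\Delta_s=D_s-2D_{s+1}+D_{s+2}$ and $B_{ij}=\Delta_{|a_i-a_j|}$, and define:
\begin{gather*}
F_1=D_1-(n-1)+\sum_{s>2R}D_s,\qquad F_2=D_2-(n-2+k),\qquad F_3=\sum_{1\le s\le w,\ s\notin S}\Delta_s\\
F=16n^4F_1+4n^2F_2+F_3
\end{gather*}
Every connected graph has $F_1\ge0$, $|F_2|\le n^2$ and $|F_3|\le2n^2$. Steps I and II show that $F_1=0$ implies $F_2\ge0$, and that $F_1=F_2=0$ implies $F_3\ge0$. This proves (a), with $F=0$ exactly when $F_1=F_2=F_3=0$.

\textbf{Step I:} If $F_1=0$, then $G$ is a tree of diameter at most $2R$. Root it at a center, so that all depths are at most $R$. The paths from the root to the leaves cover all $n-1>(k+1)R$ edges, so there are at least $k+2$ leaves. In a tree,
\[
D_2=n-2+\sum_v\binom{\deg v-1}{2}\ge n-2+\sum_{v:\,\deg v\ge3}(\deg v-2)=n-4+\#\{\text{leaves}\}
\]
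with equality exactly when all degrees are at most $3$. So $F_2\ge0$. Equality means that all degrees are at most $3$ and that there are $k+2$ leaves and $k$ \emph{branch nodes} of degree $3$.

\textbf{Step II:} Assume $F_1=F_2=0$. Below each edge, there is one more leaf than there are branch nodes. Summing over the edges and using $n-1=(k+2)R-w$ gives:
\[
\sum_{v\text{ leaf}}\big(R-\operatorname{depth}v\big)+\sum_{v\text{ branch}}\operatorname{depth}v=w
\]
So any two branch nodes are within distance $w$, while each leaf is at distance at least $R-2w>w$ from each branch node. Two leaves are also more than $w$ apart, since the path between them contains a branch node. Counting the extensions of a path of length $s\ge1$ at one end and at both ends gives, in any tree:
\[
\Delta_s=\sum_{\{u,v\}:\,d_{u,v}=s}(\deg u-2)(\deg v-2)
\]
For $s\le w$, the number $\Delta_s$ therefore counts the pairs of branch nodes at distance $s$. So $F_3\ge0$, with equality exactly when all distances between branch nodes lie in $S$.

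\textbf{Step III:} Assume $F=0$. Each pair $u,v$ of branch nodes determines a unique interval $I_{uv}=[a_i,a_j]$ of length $d_{u,v}$, and $ij$ is an edge of $\Gamma$. Suppose that a branch node $v$ lies between branch nodes $u$ and $u'$. Write $I_{uv}=[x,y]$, $I_{vu'}=[x',y']$ and $I_{uu'}=[x'',y'']$. Then $y+y'+x''=x+x'+y''$, so the two multisets of summands are equal. As $y''\ne x''$, either $(x'',y,y'')=(x,x',y')$ or $(x'',y',y'')=(x',x,y)$. In both cases, $I_{uv}$ and $I_{vu'}$ share exactly one point and their union is $I_{uu'}$.

Three nondegenerate intervals cannot pairwise share exactly one point. So no branch node has further branch nodes in all three directions, and the branch nodes lie along a path, say as $v_1,\dots,v_k$. Applying the previous paragraph to $v_1,v_i,v_{i+1}$ shows inductively that the intervals $I_{v_iv_{i+1}}$ have disjoint interiors. Consecutive ones share an endpoint, so they lie in order on the line. Their $k$ endpoints thus have the same pairwise distances as the branch nodes. These endpoints index a clique of $\Gamma$, which proves (b).

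\textbf{Step IV:} Given a $k$-clique, mark $k$ nodes on a path at the corresponding positions $a_i$, with both ends marked. Root the path at one end. Attach two pendant paths at each end and one at every other marked node, all reaching depth $R$. If the marked nodes have total depth $w'\le kP\le w$, this tree has $(k+2)R-w'$ edges. Shorten one pendant path at the root by $w-w'$. The result has $n$ nodes and $F_1=F_2=F_3=0$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take the least $n$ allowed by Lemma~\ref{lem:face}. The minimum of $F$ is zero exactly when $\Gamma$ has a $k$-clique, and it is then attained by a tree of maximum degree $3$. This proves (a).

For (b), let $\Gamma$ be the complete $k$-partite graph with parts $\{i^0,i^1\}$. Then $m=2k$, and Lemma~\ref{lem:face} applies with $k=\Omega(n^{1/5})$. The $k$-cliques correspond to the vectors $x\in\{0,1\}^k$, and for $i\ne j$ we have $B_{i^1j^1}=x_ix_j$ and $B_{i^1j^0}+B_{i^1j^1}=x_i$. So the correlation polytope $\operatorname{conv}\{xx^\top\mid x\in\{0,1\}^k\}$ is a linear image of the face $\{F=0\}$ of $\mathcal P_n$. Every polyhedron with this image needs at least $1.5^k$ inequalities \cite{KW}, a sharpening of the exponential bound in \cite{FMPTW}. Restricting to the face adds only an equation, so the same bound holds for $\mathcal P_n$.
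\end{proof}

\begin{remark}
These hard objectives occur as acquisition functions for the Dirac kernel. Take one $n$-node graph of each diameter $1,\dots,n-1$, and observe their indices without noise. Their vectors $D$ form a triangular basis, and $\Phi$ is an injective linear function of $D$ because $\sum_sD_s=\binom n2$. So on all of $\mathcal G_n$, the posterior mean equals the index and the posterior variance is zero.
\end{remark}

\subsection{Discussion}

The closest works are \cite{BoGrape,ZM}, which formulate the problem exactly and solve it by integer programming. We are not aware of an earlier polynomial-time guarantee for it. Extremal graphs are known for many particular indices, such as the Wiener and Harary indices, where $f$ is monotone; see \cite{Dan}. Earlier hardness results concern exact inverse problems, in which a graph must match given path frequencies \cite{AFJS} or the distance counts of every individual node \cite{BFPS}. Hardness of an inverse problem does not by itself imply hardness of a linear objective, which requires control of a face of the polytope.

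Our scheme uses several existing ideas. Sampling and weak regularity underlie the approximation schemes for dense problems \cite{AKK,FK}. Cutting along breadth-first layers before dynamic programming is Baker's technique \cite{Baker}. Lemma~\ref{lem:paths} comes from the study of distance preservers \cite{CE,KNZ}. In all of these works the graph is the input, whereas here it is the unknown. The additional ingredient is Lemma~\ref{lem:layers}, which we use twice. It shows that exact distances can be preserved with few extra nodes, and it shows that distances along a chain are spread widely enough for weak regularity to apply.

\section{Conclusion}\label{sec:conclusion}

This work studies the complexity of optimizing shortest-path objectives over all connected undirected graphs. For fixed accuracy and a fixed label set, polynomially many graphs represent the whole space, and they can be found in polynomial time. Exact optimization is strongly NP-hard and has no compact tight linear formulation. The approximation scheme leaves open (i) digraphs and acyclic digraphs, where a small layer need not separate the graph, (ii) degree bounds as in molecular design, which expanding a node violates, and (iii) a moderate dependence on $\eps$ for general kernels.

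\end{document}
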